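# Polynomial Interpretations over the Natural, Rational and Real Numbers: What Can Subsume Them?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Termination of a finite term rewrite system can be shown by a polynomial interpretation over the natural, the rational or the real numbers. By results of Lucas and of Neurauter and Middeldorp, the first method is incomparable with the other two. We ask which sound termination criteria, of any kind, subsume these methods. We prove that every criterion subsuming interpretations over the naturals is $\Pi^0_1$-hard. Hence no sound termination prover subsumes them, even with unlimited time. Dually, every criterion subsuming interpretations over the rationals (strictly monotone, but not necessarily weakly monotone) is $\Sigma^0_1$-hard. Both bounds are attained, and both hold already for orthogonal systems with a single rule. We also give a fixed system that is polynomially terminating over the naturals, although no ordered algebra that has a decidable theory or is definable in an o-minimal structure can remove any of its rules.

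## 1. Introduction

One of the oldest ways of proving termination of a term rewrite system (TRS) is Lankford's method [9] of interpreting function symbols by monotone polynomials over $\mathbb N$. Lucas [11] developed a version over $\mathbb Q$ and $\mathbb R$, in which every rewrite step must lower the value by a fixed amount $\delta>0$. Let $\mathrm{PT}_D$ be the class of finite TRSs that the method over $D$ proves terminating. Lucas [12] showed $\mathrm{PT}_{\mathbb Q}\not\subseteq\mathrm{PT}_{\mathbb N}$. Neurauter and Middeldorp [19] showed $\mathrm{PT}_{\mathbb Q}\subseteq\mathrm{PT}_{\mathbb R}$ and $\mathrm{PT}_{\mathbb N}\not\subseteq\mathrm{PT}_{\mathbb R}$.

Their witness for the last statement is fragile. It can be handled by two successive interpretations over $\mathbb Q$ [19, Lemma 6.4], and a different TRS is needed to separate the incremental methods. One might therefore hope that some further strengthening of the real method, say by matrices, exponentials or dependency pairs, absorbs the method over $\mathbb N$ altogether. The same can be asked in the other direction. So what must a termination criterion look like if it subsumes one of these methods?

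We answer this question for arbitrary criteria, by which we mean arbitrary sets of terminating TRSs. Table 1 gives the outcome, with r.e. standing for recursively enumerable. The positive entries follow from known facts, and the negative entries are our contribution.

| Polynomial interpretations | decidable | r.e. | co-r.e. |
|---|---|---|---|
| over $\mathbb N$ of degree 1; over $\mathbb Q$ or $\mathbb R$ with a fixed degree bound | yes | yes | yes |
| over $\mathbb N$, of degree at most 2 or unrestricted | **no** | **no** | yes |
| over $\mathbb Q$ or $\mathbb R$, unrestricted | **no** | yes | **no** |

*Table 1. Is the method subsumed by a termination criterion of the given kind?*

There are two main constructions. The first turns a Diophantine equation into a single rule that belongs to $\mathrm{PT}_{\mathbb N}$ if the equation is unsolvable and loops otherwise. The second turns a counter machine into a single rule that belongs to $\mathrm{PT}_{\mathbb Q}$ if the machine halts and is non-terminating otherwise. Both non-inclusions above are consequences of Table 1.

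The closest earlier results concern undecidability. Mitterwallner and Middeldorp [16] proved that $\mathrm{PT}_{\mathbb N}$ is undecidable. With Thiemann [17] they extended this to single rules, to linear interpretations over $\mathbb N$, and to $\mathbb Q$ and $\mathbb R$. However, undecidability of a class says nothing about the criteria containing it. For example, linear termination over $\mathbb N$ is undecidable but implies linear termination over $\mathbb R$, which is decidable. Results on relative undecidability [7, 16] use reductions whose negative instances retain a weaker termination property. We need negative instances that do not terminate at all. For the much larger class of simply terminating TRSs, such reductions follow from the work of Caron [3] and of Middeldorp and Gramlich [14].

Section 2 fixes notation and justifies the positive entries of Table 1. Sections 3 and 4 treat $\mathbb N$ and $\mathbb Q$, respectively. In Section 5 we construct one TRS in $\mathrm{PT}_{\mathbb N}$ that resists all decidable and all o-minimal algebras, even in incremental proofs. Section 6 lists some remaining questions.

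## 2. Preliminaries

For $D\in\{\mathbb N,\mathbb Q,\mathbb R\}$ let $D_m=\{x\in D\mid x\ge m\}$. For a vector $x$ we write $|x|$ for the sum of its entries, $\|x\|$ for its Euclidean norm, and $x+\kappa$ for the result of adding the number $\kappa$ to every entry.

We use the standard terminology of term rewriting [1]. All signatures and TRSs are finite. A TRS is *linear* if no variable occurs twice in one side of a rule, *cyclic* if $t\to^+t$ for some term $t$, and *looping* if some term rewrites in one or more steps to a term containing an instance of it. The terms $\mathsf s^n(\mathsf 0)$ are called *numerals*.

### Polynomial Interpretations

The following definition is that of [19].

**Definition 2.1.** Let $D\in\{\mathbb Q,\mathbb R\}$. A TRS is *polynomially terminating over $D$* if there are a positive $\delta\in D$ and, for every function symbol $f$, a polynomial $f_D$ with coefficients in $D$ such that:

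1. $f_D$ maps arguments in $D_0$ to values in $D_0$;
2. raising one argument of $f_D$ by at least $\delta$ raises its value by at least $\delta$ (*strict monotonicity*);
3. $[\ell]\ge[r]+\delta$ for every rule $\ell\to r$ and every assignment in $D_0$, where $[t]$ is the value of $t$.

Polynomial termination *over $\mathbb N$* is defined in the same way, with integer coefficients, carrier $\mathbb N$ and $\delta=1$.

### Termination Criteria

A *termination criterion* is a set of terminating TRSs. The inputs accepted by a sound termination prover form an r.e. criterion. Let $K\subseteq\mathbb N_1$ be the halting set. A set is *$\Sigma^0_1$-hard* if $K$ many-one reduces to it, and then it is not co-r.e. It is *$\Pi^0_1$-hard* if the complement of $K$ many-one reduces to it, and then it is not r.e.

A TRS $\mathcal R$ is *simply terminating* if $\mathcal R\cup\mathcal E$ terminates, where $\mathcal E$ consists of all rules $f(x_1,\dots,x_n)\to x_i$. The next lemma collects known facts.

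**Lemma 2.2.**

1. *$\mathrm{PT}_{\mathbb R}$ is an r.e. criterion containing $\mathrm{PT}_{\mathbb Q}$.*
2. *Simple termination is a co-r.e. criterion containing $\mathrm{PT}_{\mathbb N}$.*

*Proof.* (1) For a fixed degree bound, the existence of an interpretation over $\mathbb R$ is a first-order statement about the real field, and hence decidable [21]. The inclusion is [19, Theorem 3.2].

(2) A strictly monotone function on $\mathbb N$ is at least as large as each of its arguments. So $\mathcal E$-steps do not increase the value of a term, and they decrease its size. This gives the inclusion. By Kruskal's theorem, an infinite sequence $t_1\to t_2\to\cdots$ in $\mathcal R\cup\mathcal E$ satisfies $t_j\to_{\mathcal E}^*t_i$ for some $i<j$. Thus $\mathcal R$ fails to be simply terminating exactly when $\mathcal R\cup\mathcal E$ is cyclic, which is an r.e. condition. ∎

An interpretation over $\mathbb Q$ remains valid over $\mathbb R$, and so does a linear interpretation over $\mathbb N$ [19, Remark 3.3 and Lemma 7.1]. The proof of (1) therefore also yields the first row of Table 1.

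## 3. Polynomial Termination over the Integers vs. Enumerable Criteria

### 3.1. Motivation

Condition (3) of Definition 2.1 is undecidable over $\mathbb N$. This is not enough for us, because a TRS that violates the condition may terminate for other reasons. We need a TRS in which a violation causes a cycle.

Consider a program that keeps a vector $a$ fixed and, in every round, transfers $\lambda(a)$ tokens between two finite stores, where $\lambda$ is a vector of polynomials. Given enough tokens, it runs forever if $\lambda(a)=0$. Otherwise the scalar product of $\lambda(a)$ with the receiving store grows in every round.

To turn this argument into an interpretation, we have to describe the progress within a round by polynomials, and we have to make the resulting measure monotone. The first is possible for the maps $\lambda$ defined next. For the second we use the fact that the total number of tokens never changes. The evaluation of Diophantine polynomials by moving tokens is familiar from the work of Rabin and Hack on vector addition systems [8].

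Let $T(a)=a(a+1)/2$. A *triangular map* is a function $\lambda\colon\mathbb N^m\to\mathbb Z^k$ of the form
$$\lambda(a)=\gamma+\sum_{j=1}^m\bigl(a_j\,\alpha_j+T(a_j)\,\beta_j\bigr)\qquad(\alpha_j,\beta_j,\gamma\in\mathbb Z^k).$$

**Lemma 3.1.** *For every r.e. set $A\subseteq\mathbb N_1^{\,l}$ there is a triangular map such that the first $l$ entries of each of its zeros form an element of $A$, and each element of $A$ extends to a zero with positive entries.*

*Proof.* By the Davis–Putnam–Robinson–Matiyasevich theorem [13] there is an integer polynomial $P$ such that $p\in\mathbb N^l$ lies in $A$ if and only if $P(p,x)=0$ for some integer vector $x$. Replace each $x_i$ by a difference of two unknowns ranging over $\mathbb N$. In a solution these can always be taken positive.

Rewrite the equation as $P_1=P_2$, with both sides built from $1$ and the unknowns by addition and multiplication. Naming every subexpression by a new unknown leaves equations of the forms $x=1$, $x=y$, $x+y=z$ and $xy=z$. Replace each $xy=z$ by $w=x+y$ and $T(w)-T(x)-T(y)=z$, with $w$ new. The new unknowns are positive whenever the old ones are. ∎

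Apply the lemma to $K$ and append the component $a_1-e$. This gives triangular maps $\lambda_e$, computable from $e$, such that
$$\lambda_e\text{ has a zero}\iff e\in K.\tag{1}$$

### 3.2. Linear Systems

Fix a triangular map $\lambda$. We use $n=3m+2k$ registers: a triple $(u_j,v_j,d_j)$ for each $j\le m$, and two vectors $e^+,e^-$ of $k$ *accumulators* each. Table 2 defines $2m+1$ *moves*. A move with label $c$ also replaces $(e^+,e^-)$ by $(e^++c,\,e^--c)$. All other registers keep their contents.

| move | registers tested for zero | effect | label |
|---|---|---|---|
| $\sigma_j$ | $u_i,v_i$ for $i<j$ | $(u_j,v_j,d_j)\mapsto(u_j-1,\,v_j+1,\,d_j)$ | $\beta_j$ |
| $\tau_j$ | $u_i,v_i$ for $i<j$, and $u_j$ | $(0,v_j,d_j)\mapsto(v_j-1,\,0,\,d_j+1)$ | $\alpha_j$ |
| $\rho$ | all $u_i,v_i$ | $(0,0,d_i)\mapsto(d_i,0,0)$ for all $i$ | $\gamma$ |

*Table 2. The moves associated with $\lambda$.*

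If $x\in\mathbb N^n$ passes the tests of a move $\mu$, we write $\mu(x)\in\mathbb Z^n$ for the result, even if it has negative entries. In all cases $|\mu(x)|=|x|$.

The TRS $\mathcal L_\lambda$ has the symbols $\mathsf 0$, $\mathsf s$ and an $n$-ary symbol $\mathsf f$, and one rule for each move. The left-hand side has $\mathsf 0$ for a tested register, $\mathsf s^c(x)$ for a register from which $c>0$ is subtracted, and a variable elsewhere, all variables being distinct. The right-hand side expresses the new contents. For instance, $\lambda(a)=T(a)-2a-1$ gives
$$\begin{aligned}
\mathsf f(\mathsf s(u),v,d,x,\mathsf s(y))&\to\mathsf f(u,\mathsf s(v),d,\mathsf s(x),y)\\
\mathsf f(\mathsf 0,\mathsf s(v),d,\mathsf s^2(x),y)&\to\mathsf f(v,\mathsf 0,\mathsf s(d),x,\mathsf s^2(y))\\
\mathsf f(\mathsf 0,\mathsf 0,d,\mathsf s(x),y)&\to\mathsf f(d,\mathsf 0,\mathsf 0,x,\mathsf s(y)).
\end{aligned}$$
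Every $\mathcal L_\lambda$ is linear. It is also orthogonal, because $\mathsf f$ occurs only at the root and any two left-hand sides clash at some $u_j$ or $v_j$.

**Lemma 3.2.** *From $\lambda$ and $\kappa\in\mathbb N$ one can compute a strictly monotone polynomial $G_\kappa$ in $n$ variables with coefficients in $\mathbb N$ that has the following property. If $\lambda$ has no zero, then*
$$G_\kappa(x+\kappa)>G_\kappa(\mu(x)+\kappa)$$
*for every move $\mu$ and every $x\in\mathbb N^n$ that passes the tests of $\mu$.*

*Proof.* We define the following polynomials in the registers:
$$a_j=u_j+v_j+d_j,\qquad p_j=u_j+v_j,\qquad q_j=T(u_j+v_j)-v_j.$$
No move changes $a$. The move $\sigma_j$ lowers $q_j$ by one and preserves $p_j$. The move $\tau_j$ lowers $p_j$ by one and preserves $q_j$, since $T(v)-v=T(v-1)$. The move $\rho$ changes every pair $(p_j,q_j)$ from $(0,0)$ to $(a_j,T(a_j))$. Put
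$$I=e^++\sum_j(p_j\alpha_j+q_j\beta_j),\qquad S=\sum_j(p_j+q_j),\qquad M=\sum_j\bigl(a_j+T(a_j)\bigr)$$
and
$$V=S-(M+1)\,\langle\lambda(a),I\rangle.$$
The moves $\sigma_j$ and $\tau_j$ preserve $I$ and lower $S$ by one, so they lower $V$ by one. The move $\rho$ adds $\lambda(a)$ to $I$ and $M$ to $S$. It therefore changes $V$ by $M-(M+1)\|\lambda(a)\|^2$, which is at most $-1$ if $\lambda$ has no zero.

The polynomial $8V(y-\kappa)$ has integer coefficients. Let $C\in\mathbb N$ exceed their absolute values, let $d\ge1$ bound its degree, and define
$$G_\kappa(y)=8V(y-\kappa)+C\,(1+|y|)^d.$$
Every monomial of degree at most $d$ has a positive coefficient in $G_\kappa$. The second summand is invariant under moves, so the required inequality follows from the one for $V$. ∎

**Lemma 3.3.** *If $\lambda$ has no zero, then $\mathcal L_\lambda$ is polynomially terminating over $\mathbb N$. Otherwise $\mathcal L_\lambda$ is cyclic.*

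*Proof.* For the first claim take $\mathsf 0_{\mathbb N}=0$, $\mathsf s_{\mathbb N}(x)=x+1$ and $\mathsf f_{\mathbb N}=G_0$.

For the second, note that for $b\ge1$, applying $\sigma_j$ exactly $b$ times and then $\tau_j$ once takes the $j$-th triple from $(b,0,d)$ to $(b-1,0,d+1)$. Hence $T(a_j)$ applications of $\sigma_j$ and $a_j$ applications of $\tau_j$ take it from $(a_j,0,0)$ to $(0,0,a_j)$. A *round* does this for $j=1,\dots,m$ in turn and then applies $\rho$. It can be carried out if the accumulators are initially large enough. It restores all triples, adds $\lambda(a)$ to $e^+$ and subtracts $\lambda(a)$ from $e^-$. If $\lambda(a)=0$, the round is a cycle. ∎

### 3.3. Single Rules

As in the one-rule encodings of Dauchet [4] and Lescanne [10], our right-hand side lists all candidate successors of a state, and only the correct one matches the left-hand side again. The difficulty is that a strictly monotone interpretation has to pay for the sum of all candidates. We therefore multiply the value of each candidate by a flag. The flags are read from a list that spells out the round, and this list is rebuilt as it is consumed.

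Let $\Pi$ be the set of ordered pairs of moves and $h$ its cardinality. For $\pi=(\mu,\nu)$ put $\bar\pi=(\nu,\mu)$. Let $\ulcorner\pi\urcorner$ be the $\Pi$-indexed tuple with $\mathsf s(\mathsf 0)$ at position $\pi$ and $\mathsf 0$ elsewhere. Let $\kappa\ge1$ bound the absolute values of all entries of labels.

For $x=(x_1,\dots,x_n)$ and a move $\mu$, let $x^\mu$ be $x$ with the registers tested by $\mu$ set to $0$. Each entry of $\mu(x^\mu)+\kappa$ has the form $x_i+c$ or $c$ with $c\in\mathbb N$. Let $t_\mu$ be the corresponding tuple of terms $\mathsf s^c(x_i)$ and $\mathsf s^c(\mathsf 0)$.

We use further variables $y$, $z$ and $b=(b_\pi)_{\pi\in\Pi}$, and symbols $\mathsf g$, $\mathsf{cons}$ and $\mathsf c$ of arities $n+3$, $h+1$ and $h$. The TRS $\mathcal S_\lambda$ consists of the rule $\ell\to\mathsf c\bigl((r_\pi)_{\pi\in\Pi}\bigr)$, where
$$\ell=\mathsf g\bigl(\mathsf s(\mathsf 0),\ \mathsf{cons}(b,y),\ z,\ \mathsf s^\kappa(x_1),\dots,\mathsf s^\kappa(x_n)\bigr)$$
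and, for $\pi=(\mu,\nu)$,
$$r_\pi=\begin{cases}\mathsf g\bigl(b_\pi,\ y,\ \mathsf{cons}(\ulcorner\bar\pi\urcorner,z),\ t_\mu\bigr)&\text{if }\mu\ne\rho,\\[2pt] \mathsf g\bigl(b_\pi,\ \mathsf{cons}(\ulcorner\bar\pi\urcorner,z),\ y,\ t_\mu\bigr)&\text{if }\mu=\rho.\end{cases}$$
This TRS is orthogonal, since $\ell$ is linear and contains $\mathsf g$ only at the root.

**Lemma 3.4.** *If $\lambda$ has no zero, then $\mathcal S_\lambda$ is polynomially terminating over $\mathbb N$.*

*Proof.* Interpret $\mathsf 0$ and $\mathsf s$ as before and $\mathsf c$ as the sum of its arguments. Put
$$\begin{aligned}
\mathsf{cons}_{\mathbb N}(b,y)&=(1+|b|^2)(y+1)-1,\\
\mathsf g_{\mathbb N}(w,y,z,x)&=5h\,w\,(y+1)(z+1)(1+|x|)\,G_\kappa(x)+w+y+z+|x|.
\end{aligned}$$
These polynomials have coefficients in $\mathbb N$ and are strictly monotone. Fix an assignment and abbreviate
$$X=1+|x+\kappa|,\qquad\Gamma=G_\kappa(x+\kappa),\qquad W=(1+|b|^2)(y+1)(z+1)X.$$
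Then $[\ell]\ge5hW\Gamma+1$.

Let $\pi=(\mu,\nu)$. The tuple $t_\mu$ evaluates to $x'=\mu(x^\mu)+\kappa\in\mathbb N^n$. We have $1+|x'|\le X$, and Lemma 3.2 gives
$$0\le G_\kappa(x')<G_\kappa(x^\mu+\kappa)\le\Gamma.$$
The second and third arguments of $r_\pi$ evaluate to $y$ and $2z+1$, in some order. Since $b_\pi+y+(2z+1)+|x'|\le5W$, we obtain
$$[r_\pi]\le5h\cdot2b_\pi\,(y+1)(z+1)X\,(\Gamma-1)+5W.$$
Summing over $\pi$ and using $2|b|\le1+|b|^2$ yields
$$\sum_\pi[r_\pi]\le5hW(\Gamma-1)+5hW=5hW\Gamma<[\ell].\qquad∎$$

**Lemma 3.5.** *If $\lambda$ has a zero, then $\mathcal S_\lambda$ is looping.*

*Proof.* Let $\mu_1,\dots,\mu_L$ be the moves of the cycle in Lemma 3.3, and let $x^{(i)}$ be the state to which $\mu_i$ is applied. Only the last move equals $\rho$. Put $\pi_i=(\mu_i,\mu_{L+1-i})$, so that $\bar\pi_i=\pi_{L+1-i}$. We encode lists of pairs using $\mathsf{cons}$ and $\ulcorner\cdot\urcorner$, with $\mathsf 0$ as the empty list, and we write numbers for numerals. Define
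$$w_i=\mathsf g\bigl(1,\ [\pi_i,\dots,\pi_L],\ [\bar\pi_{i-1},\dots,\bar\pi_1],\ x^{(i)}+\kappa\bigr)\qquad(1\le i\le L).$$
Each $w_i$ is an instance of $\ell$. For $i<L$, the corresponding instance of $r_{\pi_i}$ is $w_{i+1}$. For $i=L$ it is $\mathsf g(1,[\bar\pi_L,\dots,\bar\pi_1],[\,],x^{(1)}+\kappa)$, which equals $w_1$. Hence $w_1\to^+C[w_1]$ for some context $C$. ∎

### 3.4. Main Theorem

Call a TRS over the signature $\{1,+,\times\}$ *numerically decreasing* if, for each rule $\ell\to r$, the inequality $\ell>r$ holds for all positive integers in the ordinary sense. Shifting $\mathbb N_1$ to $\mathbb N$ turns the three operations into $0$, $x+y+1$ and $xy+x+y$. So one fixed interpretation of degree two shows that all these TRSs belong to $\mathrm{PT}_{\mathbb N}$.

**Theorem 3.6.** *A set $\mathcal X$ of TRSs is $\Pi^0_1$-hard if it satisfies one of the following conditions:*

1. *it contains all orthogonal one-rule TRSs in $\mathrm{PT}_{\mathbb N}$ and no looping TRS;*
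2. *it contains all linear orthogonal TRSs in $\mathrm{PT}_{\mathbb N}$ and no cyclic TRS;*
3. *it contains all numerically decreasing TRSs and no cyclic TRS.*

*In particular, no r.e. termination criterion contains $\mathrm{PT}_{\mathbb N}$.*

*Proof.* In the first case, (1) and Lemmata 3.4 and 3.5 show that $\mathcal S_{\lambda_e}\in\mathcal X$ if and only if $e\notin K$. In the second case the same holds for $\mathcal L_{\lambda_e}$, by Lemma 3.3.

For the third case, write $G_1$ as a term over $\{1,+,\times\}$. Translate $\mathcal L_{\lambda_e}$ by replacing $\mathsf 0$ with $1$, $\mathsf s(t)$ with $t+1$, and $\mathsf f(t_1,\dots,t_n)$ with $G_1(t_1,\dots,t_n)$. As all $n$ variables occur in $G_1$, the result is a TRS. Root steps translate to root steps, so it is cyclic if $e\in K$.

Under an assignment of positive integers, the two sides of the translated rule for $\mu$ evaluate to $G_1(x+1)$ and $G_1(\mu(x)+1)$, for some $x\in\mathbb N^n$ that passes the tests of $\mu$. By Lemma 3.2 the translated TRS is numerically decreasing if $e\notin K$. ∎

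The theorem applies to incremental polynomial termination over $\mathbb R$ and to every sound combination of automatic techniques. This includes refinements of the usual positiveness test over $\mathbb N$, such as that of Fuhs [6]. The argument also covers formal proofs. For this we express termination in arithmetic by saying that every term has a bound on the lengths of its rewrite sequences.

**Corollary 3.7.** *For every consistent r.e. theory that includes Peano arithmetic, there is an orthogonal one-rule TRS in $\mathrm{PT}_{\mathbb N}$ whose termination the theory does not prove.*

*Proof.* The set of all $e$ for which the theory proves termination of $\mathcal S_{\lambda_e}$ is r.e. Given a concrete loop, Peano arithmetic refutes termination, so by consistency this set is disjoint from $K$. The complement of $K$ is not r.e., so the set misses some $e\notin K$. ∎

## 4. Polynomial Termination over the Rationals vs. Co-Enumerable Criteria

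### 4.1. Motivation

We now want a TRS that is polynomially terminating if a machine halts and non-terminating otherwise. By Lemma 2.2(2) this is impossible over $\mathbb N$, so we have to use the fact that $\mathrm{PT}_{\mathbb Q}$ goes beyond simple termination. The reason it does is that strict monotonicity places no constraint on arguments that differ by less than $\delta$. If the machine halts, we can choose $\delta$ larger than every number in its run.

Our rule simulates the machine under a clock. When the clock expires, the simulation restarts with a longer one. Restarting is a standard device in mortality problems [2], and building a certificate from a finite run is familiar from the undecidability of invariant generation [18]. Here the certificate must consist of polynomials whose inequalities hold on an entire orthant.

Let $M$ be a two-counter machine with instructions $1,\dots,p$. It starts at instruction $1$ with both counters zero, and it halts by jumping to $0$. Halting of such machines is $\Sigma^0_1$-complete [15]. The TRS $\mathcal Q_M$ consists of the rule $\ell\to\mathsf c(r_0,r_1,\dots,r_h)$, where
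$$\begin{aligned}
\ell&=\mathsf g\bigl(\mathsf s^p(\mathsf 0),\ \mathsf 0,\ q,\ \mathsf s(x_1),\ \mathsf s(x_2),\ v,\ \mathsf 0,\ \mathsf t(u)\bigr),\\
r_0&=\mathsf g\bigl(\mathsf s^p(\mathsf 0),\ \mathsf 0,\ \mathsf s(\mathsf 0),\ \mathsf s(\mathsf 0),\ \mathsf s(\mathsf 0),\ \mathsf 0,\ u,\ \mathsf t^2(v)\bigr).
\end{aligned}$$
The terms $r_1,\dots,r_h$ come from the instructions. If instruction $j$ increments the first counter and jumps to $j'$, it contributes
$$\mathsf g\bigl(\mathsf s^{p-j}(q),\ \mathsf 0,\ \mathsf s^{j'}(\mathsf 0),\ \mathsf s^2(x_1),\ \mathsf s(x_2),\ \mathsf t(v),\ \mathsf 0,\ u\bigr).$$
If it jumps to $j'$ when the first counter is zero, and otherwise decrements that counter and jumps to $j''$, it contributes the two terms
$$\begin{aligned}
&\mathsf g\bigl(\mathsf s^{p-j}(q),\ x_1,\ \mathsf s^{j'}(\mathsf 0),\ \mathsf s(x_1),\ \mathsf s(x_2),\ \mathsf t(v),\ \mathsf 0,\ u\bigr),\\
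&\mathsf g\bigl(\mathsf s^{p-j}(q),\ \mathsf 0,\ \mathsf s^{j''}(\mathsf 0),\ x_1,\ \mathsf s(x_2),\ \mathsf t(v),\ \mathsf 0,\ u\bigr).
\end{aligned}$$
Instructions for the second counter are treated symmetrically.

Thus arguments 3–5 of $\mathsf g$ hold the configuration, argument 6 the elapsed time and argument 8 the remaining time. Arguments 1, 2 and 7 perform tests by matching. The TRS $\mathcal Q_M$ is orthogonal.

### 4.2. Main Theorem

Let $B=h+2$. We interpret $\mathsf c$ as the sum of its arguments and put
$$\mathsf 0_{\mathbb Q}=0,\qquad\mathsf s_{\mathbb Q}(x)=x+1,\qquad\mathsf t_{\mathbb Q}(x)=B(x+1)-1.$$
As the variables range over $\mathbb R_0$, the first six arguments of $\ell$ range over the closed set
$$\Omega=\{p\}\times\{0\}\times\mathbb R_0\times\mathbb R_1\times\mathbb R_1\times\mathbb R_0.$$
If their value is $y\in\Omega$, then for $1\le i\le h$ the first six arguments of $r_i$ have the value $\mu_i(y)$, where $\mu_i$ is an affine map. Those of $r_0$ have the constant value $y^0=(p,0,1,1,1,0)$.

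The interpretation of $\mathsf g$ will have two summands. The first pays for states that do not occur in the run of $M$, and the second pays for the finitely many restarts that do. The next two lemmata provide them.

**Lemma 4.1.** *If $M$ halts, there are a non-empty finite set $Y\subseteq\mathbb N^6$ and integers $L,V_0\ge1$ such that $J(y)=\prod_{\eta\in Y}\|y-\eta\|^2$ satisfies:*

1. *$J(y^0)=0$;*
2. *$J(\mu_i(y))\le L\,J(y)$ for all $y\in\Omega$ and $1\le i\le h$;*
3. *$J(y)\ge y_6+1$ whenever $y_6+1\ge V_0$.*

*Proof.* Let $Y$ be the least set that contains $y^0$ and satisfies $\mu_i(Y\cap\Omega)\subseteq Y$ for all $i$. Suppose that an integer point $\eta\in\Omega$ encodes a configuration of $M$. If this configuration is halting, no $\mu_i(\eta)$ lies in $\Omega$. Otherwise exactly one does, and it encodes the next configuration. So $Y\cap\Omega$ has one point for each configuration in the run of $M$, and $Y$ is finite.

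Property (1) is immediate. For (3), let $m$ be the largest sixth coordinate of a point of $Y$. Then $J(y)\ge(y_6-m)^2$ whenever $y_6\ge m+1$, and this exceeds $y_6+1$ for large $y_6$.

For (2), let $d$ be the degree of $J$. Outside a large ball we have $J(y)\ge(\|y\|/2)^d$, while $J\circ\mu_i$ has degree at most $d$. So the inequality holds there for some constant. Near a point $\eta\in Y\cap\Omega$ we have $J(y)\ge c\|y-\eta\|^2$ with $c>0$. Since $\mu_i(\eta)\in Y$, we also have
$$J(\mu_i(y))\le c'\|\mu_i(y)-\mu_i(\eta)\|^2\le c''\|y-\eta\|^2$$
near $\eta$. So the inequality holds on an open neighbourhood of each such $\eta$. The rest of $\Omega$ is compact and contains no zero of $J$, so $J(\mu_i(y))/J(y)$ is bounded on it. ∎

**Lemma 4.2.** *For all integers $B\ge2$ and $V_0\ge1$ there are $n\ge1$ and quadratic polynomials $\varphi,\psi\in\mathbb Q[x]$ with positive leading coefficients such that $\varphi(0)=1$, $\varphi\ge\frac12$ and $\psi\ge2$ everywhere, and*
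$$B^2V\,\bigl(\varphi(u)\,\psi(B^2V)\bigr)^n\le\psi\bigl(BV(u+1)\bigr)^n$$
*for all real $u\ge0$ and $1\le V\le V_0$.*

*Proof.* Put $b=B^2V_0$ and
$$\psi(w)=(w-b)^2+b^4,\qquad\varphi(u)=1-\frac u{2b^2}+\frac{u^2}{2b^4}.$$
The minimum of $\varphi$ is $7/8$. For $1\le w\le b$ we have $b^4\le\psi(w)\le2b^4$, and hence
$$\psi(w(u+1))=\psi(w)-2w(b-w)u+w^2u^2\ \ge\ \psi(w)-\tfrac12b^2u+u^2\ \ge\ \psi(w)\varphi(u).$$
As $\psi$ is strictly decreasing on $[0,b]$, the quotient $\psi(B^2V)/\psi(BV)$ has a maximum $\theta<1$ on $[1,V_0]$. Choose $n$ with $b\,\theta^n\le1$. The left-hand side of the claimed inequality is then at most $(\varphi(u)\psi(BV))^n$. Taking $w=BV$ above completes the proof. ∎

**Lemma 4.3.** *If $M$ halts, then $\mathcal Q_M$ is polynomially terminating over $\mathbb Q$.*

*Proof.* Take $Y,J,L,V_0$ from Lemma 4.1 and $n,\varphi,\psi$ from Lemma 4.2. The polynomial
$$R(U,V)=B^2V\bigl(\varphi(U-1)\,\psi(B^2V)\bigr)^n$$
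has degree $2n$ in $U$ and degree $2n+1$ in $V$. So there is an integer $N\ge1$ with
$$R(U,V)\le N\,U^{2n}V^{2n+1}\qquad\text{for all }U,V\ge1.\tag{2}$$
Choose an integer $E\ge2n$ with $B^E\ge hL^{2n+1}+1$. For $y=(y_1,\dots,y_6)$ define
$$F(y,z,w)=N\,J(y)^{2n+1}(w+1)^E+\Bigl(\varphi(z)\,\psi\bigl((y_6+1)(w+1)\bigr)\Bigr)^n(w+1).$$

Consider the finitely many quadratic polynomials $\varphi$, $\psi$ and $(x-\eta_i)^2$, where $\eta\in Y$ and $1\le i\le6$. Their leading coefficients are positive. So there is an integer $\delta\ge1$ such that each of them grows by at least $1$ whenever a non-negative argument is raised by at least $\delta$. We put $\mathsf g_{\mathbb Q}=\delta F$. This polynomial has rational coefficients and is non-negative on $\mathbb R_0^8$.

*Strict monotonicity.* The interpretations of $\mathsf s$, $\mathsf t$ and $\mathsf c$ are linear with all slopes at least $1$. For $\mathsf g$ we show that $F$ grows by at least $1$ when one argument is raised by at least $\delta$.

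- If the argument is $y_i$, each of the non-negative factors of $J$ grows by at least $1$. Hence so does the first summand, and the second does not decrease.
- If it is $z$, then $\varphi(z)$ grows by at least $1$. Hence so does the second summand, and the first is unchanged.
- If it is $w$, the first summand does not decrease. In the second, the $n$-th power is at least $1$ and does not decrease, while $w+1$ grows by at least $1$.

*Compatibility.* Fix an assignment, and let $y\in\Omega$ be the value of the first six arguments of $\ell$. Put
$$U=u+1,\qquad V=v+1,\qquad P=N\,J(y)^{2n+1}U^E,\qquad Q=\psi(BUV)^n\,U.$$
Note that $Q\ge1$. Using $\varphi(0)=1$ and parts (1) and (2) of Lemma 4.1, we get
$$[\ell]=\delta\,(B^EP+BQ),\qquad[r_0]=\delta\,R(U,V),\qquad[r_i]\le\delta\,(L^{2n+1}P+Q)\quad(1\le i\le h).$$
If $V\le V_0$, then $R(U,V)\le Q$ by Lemma 4.2. If $V\ge V_0$, then $J(y)\ge V$ by Lemma 4.1(3), and (2) gives $R(U,V)\le P$. In both cases
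$$\sum_{i=0}^h[r_i]\ \le\ \delta\bigl((hL^{2n+1}+1)P+(h+1)Q\bigr)\ \le\ [\ell]-\delta Q\ \le\ [\ell]-\delta.\qquad∎$$

**Lemma 4.4.** *If $M$ does not halt, then $\mathcal Q_M$ is not terminating.*

*Proof.* Let $(q_i,m_i,m_i')$ be the configuration of $M$ after $i$ steps. Writing numbers for numerals, put
$$w_{i,j}=\mathsf g\bigl(p,\,0,\,q_i,\,m_i+1,\,m_i'+1,\,\mathsf t^i(\mathsf 0),\,0,\,\mathsf t^j(\mathsf 0)\bigr).$$
For $j\ge1$ this term is an instance of $\ell$, and its reduct has $w_{i+1,j-1}$ as an argument. Moreover, the first argument of the reduct of $w_{i,1}$ is $w_{0,i+2}$. So for every $j\ge1$, the term $w_{0,j}$ rewrites in $j$ steps to a term containing $w_{0,j+1}$. ∎

The last two lemmata reduce the halting problem to any criterion that subsumes the rational method.

**Theorem 4.5.** *Every termination criterion that contains all orthogonal one-rule TRSs in $\mathrm{PT}_{\mathbb Q}$ is $\Sigma^0_1$-hard. In particular, no co-r.e. termination criterion contains $\mathrm{PT}_{\mathbb Q}$ or $\mathrm{PT}_{\mathbb R}$.* ∎

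Together with Theorem 3.6 this completes Table 1, and Lemma 2.2 shows that both lower bounds are attained.

**Corollary 4.6.** *A termination criterion that contains both $\mathrm{PT}_{\mathbb N}$ and $\mathrm{PT}_{\mathbb Q}$ is neither r.e. nor co-r.e.* ∎

## 5. Polynomial Termination over the Integers vs. Incremental Proofs in Other Algebras

In Theorem 3.6 the TRS that escapes a criterion depends on the criterion. We now construct a fixed TRS that escapes a large family of algebras. No effectiveness is assumed of this family.

An *ordered algebra* is an algebra with two binary relations $>$ and $\geqslant$ such that $>$ is irreflexive and $x>y\geqslant z$ implies $x>z$. It *removes a rule* from a TRS if all rules satisfy $\ell\geqslant r$ under all assignments, and at least one rule satisfies $\ell>r$ under all assignments. A direct proof by a polynomial interpretation is of this form, and so is the first step of an incremental proof [19, Definition 6.1].

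**Example 5.1.** Against continuous interpretations on the half-line, two rules suffice:
$$\mathsf f(\mathsf a(x),\mathsf b(y))\to\mathsf g(\mathsf a(x),\mathsf b(y)),\qquad\mathsf g(x,x)\to\mathsf f(x,x).$$
Over $\mathbb N$, interpret $\mathsf a$, $\mathsf b$, $\mathsf f$ and $\mathsf g$ by $2x$, $2x+1$, $2x^2+2y^2+x+y$ and $4xy+x+y+1$. Then $\mathsf f_{\mathbb N}-\mathsf g_{\mathbb N}=2(x-y)^2-1$, so both rules decrease. Over $\mathbb R_0$, the images of continuous strictly monotone interpretations of $\mathsf a$ and $\mathsf b$ are unbounded intervals, and so they share a point $z$. If both rules decrease weakly, then $\mathsf f_{\mathbb R}(z,z)=\mathsf g_{\mathbb R}(z,z)$, and neither decreases strictly.

This argument is confined to dimension one. The general obstruction is model-theoretic. A structure has the *independence property* if there is a formula $\Phi(x,y)$, where $x$ and $y$ may be tuples, with the following property: for every $n$ there are $b_1,\dots,b_n$ such that every subset of $\{1,\dots,n\}$ equals $\{i\mid\Phi(a,b_i)\}$ for some $a$.

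**Theorem 5.2.** *There is a linear orthogonal TRS in $\mathrm{PT}_{\mathbb N}$ such that every ordered algebra that removes a rule from it has an undecidable first-order theory and the independence property.*

*Proof.* For $i\in\{1,2\}$ let $A_i$ be the set of pairs $(e,j)\in\mathbb N_1^2$ such that program $e$ outputs $i$ on input $j$. Let $\lambda'$ and $\lambda''$ be triangular maps for $A_1$ and $A_2$ as in Lemma 3.1, and put
$$\lambda(a,b)=\bigl(\lambda'(a),\ \lambda''(b),\ a_1-b_1,\ a_2-b_2\bigr).$$
As $A_1$ and $A_2$ are disjoint, $\lambda$ has no zero. Hence $\mathcal L_\lambda\in\mathrm{PT}_{\mathbb N}$ by Lemma 3.3.

We divide the registers into three groups. The first consists of the triples of $a$ and the accumulators of $\lambda'$. The second consists of the triples of $b$ and the accumulators of $\lambda''$. The third consists of the last two entries of $e^+$, followed by the last two entries of $e^-$. With the arguments of $\mathsf f$ arranged accordingly, the rule for $\rho$ has the form
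$$\mathsf f\bigl(l_1(x),l_2(y),z\bigr)\to\mathsf f\bigl(r_1(x),r_2(y),z\bigr),$$
where $x,y,z$ are disjoint tuples of variables and $l_i,r_i$ are tuples of terms. For $p=(p_1,p_2)$ define
$$\begin{aligned}
t_0&=\mathsf f\bigl(r_1(x),\,r_2(y),\,\mathsf 0,\mathsf 0,p_1,p_2\bigr),\\
t_1&=\mathsf f\bigl(l_1(x),\,r_2(y),\,p_1,p_2,\mathsf 0,\mathsf 0\bigr),\\
t_2&=\mathsf f\bigl(l_1(x),\,l_2(y),\,\mathsf 0,\mathsf 0,p_1,p_2\bigr).
\end{aligned}$$
Then $t_2\to t_0$ at the root. Call the rules $\sigma_j,\tau_j$ for the triples of $a$ the *first phase*, and those for the triples of $b$ the *second phase*. Identifying numbers with numerals, we claim:

(a) If $p\in A_1$, then after substituting suitable numerals for $x$, with $y$ left as variables, there is a sequence of root steps from $t_0$ to $t_1$ that uses every rule of the first phase.

(b) If $p\in A_2$, then after substituting suitable numerals for $y$, with $x$ left as variables, there is a sequence of root steps from $t_1$ to $t_2$ that uses every rule of the second phase.

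For (a), extend $p$ to a zero $a$ of $\lambda'$ with positive entries. Substitute $a_j$ for the variable of $d_j$, and large numbers for the accumulator variables in $x$. Now run the first phase of a round. It neither tests nor changes the second group, and it uses all its rules because every $a_j$ is positive. Since $\lambda'(a)=0$, it undoes the effect of $\rho$ on the first group. In the third group it transfers $p$ from $e^-$ to $e^+$. The proof of (b) is symmetric, except that the second phase also tests the registers $u_j,v_j$ of the first group. These hold $\mathsf 0$ in $l_1(x)$.

Let $\mathcal A$ be an ordered algebra that removes a rule, and fix a strictly decreasing rule. We define two first-order relations:
$$\xi\succeq\eta\iff\forall\zeta\,(\zeta>\xi\Rightarrow\zeta>\eta),\qquad\xi\succ\eta\iff\exists\zeta\,\exists\zeta'\,(\xi\succeq\zeta>\zeta'\succeq\eta).$$
The relation $\succeq$ is reflexive and transitive and contains $\geqslant$. So a sequence of root steps yields $\succeq$ under every assignment, and it also yields $\succ$ if it uses the fixed rule. Furthermore, $\xi\succ\eta\succeq\xi$ is impossible, because it gives $\zeta>\zeta'\succeq\zeta$ and hence $\zeta>\zeta$.

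Let $\sqsupset$ be $\succ$ if the fixed rule belongs to the first phase, and $\succeq$ otherwise. Put
$$\Phi(p_1,p_2)\iff\exists x\,\forall y\ (t_0\sqsupset t_1).$$
By (a), $\Phi$ holds for the numerals of every pair in $A_1$. Suppose it held for a pair in $A_2$. Take a witness for $x$, and take the numerals from (b) for $y$. Then $t_0\sqsupset t_1\succeq t_2\succeq t_0$. If the fixed rule belongs to the first phase, this gives $t_0\succ t_1\succeq t_0$. Otherwise the fixed rule is used between $t_1$ and $t_0$, and we get $t_1\succ t_0\succeq t_1$. Both are impossible.

So the set $S$ of pairs whose numerals satisfy $\Phi$ contains $A_1$ and is disjoint from $A_2$. It follows that every decidable subset of $\mathbb N_1$ is a section $\{j\mid(e,j)\in S\}$. Applied to finite sets, this gives the independence property. The set $\{j\mid(j,j)\notin S\}$ is not a section, so $S$ is undecidable, and therefore so is the theory of $\mathcal A$. ∎

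No o-minimal structure has the independence property, and neither does any structure definable in one with parameters [20]. The real field is o-minimal, also with the exponential function added [22].

**Corollary 5.3.** *No ordered algebra that has a decidable theory, or is definable with parameters in an o-minimal structure, removes a rule from the TRS of Theorem 5.2.* ∎

This covers real interpretations of any dimension whose carrier, operations and orders are defined by polynomials, maxima and exponentials. It also covers matrix interpretations over $\mathbb N$ [5], which are definable in Presburger arithmetic.

## 6. Concluding Remarks

We have determined how complex a termination criterion must be in order to subsume polynomial interpretations. Over $\mathbb N$ the least possible complexity is $\Pi^0_1$-complete, and over $\mathbb Q$ or $\mathbb R$ it is $\Sigma^0_1$-complete. The incomparability found in [12, 19] therefore survives every sound r.e. extension of the real method and every sound co-r.e. extension of the integer method.

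The signature in Theorem 3.6(3) is minimal in two respects. Degree two is needed, by the first row of Table 1. A symbol of arity at least two is needed as well. Without one, all conditions of Definition 2.1 over $\mathbb N$ are univariate inequalities, which are decidable, and so polynomial termination over $\mathbb N$ is r.e.

We leave two questions open. First, the interpretation in Lemma 4.3 is strictly but not weakly monotone, as Definition 2.1 permits. Does Theorem 4.5 persist for interpretations that are both, for example those with non-negative coefficients? Second, Theorem 3.6 achieves a single rule and degree two by separate constructions. Can both restrictions be imposed at once?
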